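# An Algorithm for Learning Weighted Votes of Feature Partitions without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an algorithm, *Boosting Trimmed Partitions* (BTP), for learning a weighted vote of $n$ feature partitions with $k$ segments each. The cut points are unknown, the weights are arbitrary reals, and no margin is assumed. BTP runs in polynomial time under one condition on pairs of features: instances that are very close in one feature must rarely be very close in another. In particular, every distribution on $[0,1]^n$ whose two-dimensional marginal densities are at most $K$ is handled in time $\mathrm{poly}(n,k,K,1/\varepsilon)$. Dependence among three or more features is unrestricted. The fully distribution-free case is left open. A polynomial statistical query algorithm for it would imply an exponential lower bound for depth-two threshold circuits.

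## 1 Introduction

Şirin and Güvenir [17] represent a concept by cutting each feature into segments and letting the features vote. Ensembles of decision stumps have the same form. Their analysis treats equal weights and features that can classify on their own. It leaves open whether a concept can be learned efficiently just because it *is* a weighted vote.

Two cases are classical. If the cut points are known, linear programming finds the weights. If the vote has a large margin, boosting applies. The difficulty is to have neither, since the weights may have to be exponentially large [13] and may nearly cancel on most instances.

A fine grid does not remove this difficulty. With $B$ cells per feature, the concept becomes a halfspace in about $nB$ dimensions. The cells containing true cut points make about $nk/B$ of the labels unreliable. The standard reduction for adversarial errors [16] tolerates a rate of roughly one over the dimension. Here the rate times the dimension is about $n^2k$, whatever $B$ is.

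This paper shows that the tolerable rate is governed by the dependence between pairs of features, and not by the number of cells. The grid can therefore be refined until the unreliable cells are harmless. The proof splits the target into two parts. One lies in a subspace of small dimension, which contains every vote with heavy cancellation, and is controlled by removing outliers. The other is clipped cell by cell, which changes very few signs.

The result has three limits. It does not give polynomial time when many features are nearly functions of other single features. The hypothesis is a sum of gated votes, not a single vote. The polynomials have large degree.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 compares it with earlier work. Section 5 applies the theorem to several families of distributions and explains the obstacle in the remaining case.

## 2 The BTP Algorithm

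A *vote with $k$ segments* is a function $g(x)=\sum_{f=1}^n g_f(x_f)$ on $\mathbb R^n$. Each $g_f$ is constant on each of at most $k$ intervals that partition the line, and single points count as intervals. The label is $y=1$ if $g(x)>0$ and $y=-1$ otherwise. Instances are drawn from an unknown distribution $D$.

BTP receives $n,k\ge2$, a rational accuracy $\varepsilon\in(0,1/2)$ and a rational scale $\beta\in(0,1)$. It sets

$$\alpha=\frac{\varepsilon}{16n},\quad \Phi=\frac2\beta,\quad W=(nk)!,\quad \delta=\frac{\alpha}{8W^2},\quad \ell=\lceil\log_2(1/\delta)\rceil,$$

$$\kappa=\frac{4n\Phi}{\alpha^2},\quad \Lambda=\frac{6\kappa\ell}{\alpha},\quad \rho=\frac1{288n^2\Lambda},\quad \gamma=\frac{\alpha\rho}{128n^2},\quad B=\Big\lceil\frac{48nk}{\gamma}\Big\rceil .$$

Since $\ell=O(nk\log(nk/\varepsilon))$, we have

$$\gamma\ge\beta(\varepsilon/nk)^{O(1)},\qquad B\beta\le(nk/\varepsilon)^{O(1)}.\tag{1}$$

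The algorithm first draws $B$ instances. In each feature, the observed values and the open intervals they delimit are the *cells*. There are $d\le n(2B+1)$ cells, and every instance lies in one cell of each feature. A *cell vote* $T$ assigns a real number $T(c)$ to each cell, and $T(x)$ is the sum over the $n$ cells of $x$.

Next it draws $m$ training examples, where $m$ is a sufficiently large polynomial in $n,k,1/\varepsilon,1/\beta$. Let $\mu$ be their empirical distribution. Write $\mu(c)$ for the mass of a cell and $\mu(c,c')$ for the mass common to two cells. Put $\lambda(c)=\mu(c)+1/B$, so that $\sum_c\lambda(c)\le4n$.

An example is *crowded* if two of its cells satisfy $\mu(c,c')>\Phi\lambda(c)\lambda(c')$. Crowded examples always receive weight zero. Every weighting $\nu\le\mu$ used below therefore satisfies

$$\nu(c)\le\lambda(c),\qquad \nu(c,c')\le\Phi\lambda(c)\lambda(c')\quad(c\ne c').\tag{2}$$

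Training is a boosting loop (Fig. 1). Each round selects a region $Z$, called a *gate*, and fits a cell vote on it by linear programming.

```
train:
begin
  F = 0
  repeat at most 16/γ² times
    ν₀(x) = min(1, max(0, 1 − yF(x)))/m for each uncrowded (x,y)
    if Σ ν₀(x) < ε then leave the loop
    Z = trim(ν₀)
    T = cell vote maximizing Σ_{x∈Z} ν₀(x) y T(x)
        subject to |T(x)| ≤ 1 on the training examples in Z
    halve T and round its cell values to multiples of γ/(4n)
    F = F + (γ/4)·1_Z·T
  return sign F
end
```
Figure 1: The boosting loop.

Trimming (Fig. 2) maintains a weighting $\nu$ and a set of *live* cells. For an instance whose cells are all live, let $\phi(x)$ be the vector, indexed by live cells, with entry $\lambda(c)^{-1/2}$ at each cell of $x$ and zero elsewhere. With $p=\lceil\log_2(2nB/\alpha)\rceil$, define

$$M=\delta I+\sum_x\nu(x)\phi(x)\phi(x)^{\mathsf T},\qquad \mathrm{lev}(x)=\phi(x)^{\mathsf T}\big(M+(4/\alpha)^pM^{p+1}\big)^{-1}\phi(x).$$

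This quantity measures the leverage of $x$ along the small eigenvalues of $M$ only.

```
trim(ν₀):
begin
  ν = ν₀; all cells are live
  loop
    while some live cell c has ν(c) < αλ(c)
      kill c and set ν = 0 on its examples
    if some x has ν(x) > 0 and lev(x) > Λ
      then set ν(x) = 0 for one such x
      else return Z = {x : all cells of x are live and lev(x) ≤ Λ}
end
```
Figure 2: Construction of a gate.

## 3 Theoretical Evaluation of BTP

We first state the condition on $D$. Three lemmas then analyze one round of boosting, and the learning theorem follows.

**Definition.** Two values of feature $f$ are *$\beta$-close* if the closed interval between them has probability at most $\beta$ under the marginal of $x_f$. For independent $x,x'\sim D$, the *coupling* of two features $f\ne f'$ at scale $\beta$ is

$$\frac1\beta\Pr[\,x\text{ and }x'\text{ are }\beta\text{-close in both }f\text{ and }f'\,].$$

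Its maximum over pairs is $\mathrm{cpl}(\beta)$.

Considering the two sides of any fixed real $s$ gives

$$\Pr[x_f\text{ is }\beta\text{-close to }s]\le2\beta.\tag{3}$$

So the coupling is always at most 2, and for independent features it is at most $4\beta$.

We identify a function $u$ on live cells with the vector $(\sqrt{\lambda(c)}\,u(c))_c$. Then $u(x)=\langle u,\phi(x)\rangle$ and $\|u\|^2=\sum_c\lambda(c)u(c)^2$. Writing $\|u\|_\nu^2=\sum_x\nu(x)u(x)^2$, we have $u^{\mathsf T}Mu=\|u\|_\nu^2+\delta\|u\|^2$.

Let $U_1\subseteq U_2$ be spanned by the eigenvectors of $M$ with eigenvalues below $\alpha/4$ and $\alpha/2$, respectively. Let $L_j(x)=\sum\langle v,\phi(x)\rangle^2/s_v$, summed over an orthonormal eigenbasis of $U_j$ with eigenvalues $s_v$. An eigenvalue $s$ enters $\mathrm{lev}$ with coefficient $1/(s(1+(4s/\alpha)^p))$. This is always at most $1/s$. It is at least $1/(2s)$ for $s<\alpha/4$, and at most $1/(nB)$ for $s\ge\alpha/2$. Since $\|\phi(x)\|^2\le nB$,

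$$\tfrac12L_1(x)\le\mathrm{lev}(x)\le L_2(x)+1.\tag{4}$$

**Lemma 1.** Suppose every live cell has $\nu(c)\ge\alpha\lambda(c)$. Then the orthogonal projector $P$ onto $U_2$ satisfies $P_{cc}\le\kappa\lambda(c)$. In particular, $\dim U_2\le4n\kappa$.

**Proof.** Let $r_c$ be row $c$ of $M$ with its diagonal entry replaced by zero. By (2),

$$\|r_c\|^2=\sum_{c'\ne c}\frac{\nu(c,c')^2}{\lambda(c)\lambda(c')}\le\Phi\sum_{c'\ne c}\nu(c,c')\le n\Phi\lambda(c).$$

An eigenvector $v$ with eigenvalue $s<\alpha/2$ satisfies $(M_{cc}-s)v_c=-\langle r_c,v\rangle$. As $M_{cc}\ge\alpha$, we get $v_c^2\le4\alpha^{-2}\langle r_c,v\rangle^2$. Summing over an orthonormal eigenbasis of $U_2$ gives $P_{cc}\le4\alpha^{-2}\|r_c\|^2\le\kappa\lambda(c)$. The dimension is the trace of $P$. $\Box$

**Lemma 2.** Trimming removes total weight at most $\varepsilon/2$.

**Proof.** Killing a cell $c$ removes less than $\alpha\lambda(c)$, so all killings remove at most $4n\alpha=\varepsilon/4$.

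To bound the other removals, put $a=\alpha/2$ and define

$$\Psi=\sum_{s<a}\ln(a/s),$$

where $s$ runs over the eigenvalues of $M$. Whenever the inner loop finishes, Lemma 1 gives $0\le\Psi\le4n\kappa\ell$. By eigenvalue interlacing, every matrix $V$ with $j$ independent columns satisfies

$$\Psi\ge\ln\frac{a^j\det(V^{\mathsf T}V)}{\det(V^{\mathsf T}MV)}.\tag{5}$$

Consider one step: an example $x$ is removed for its leverage, and the inner loop then kills a set $Q$ of cells. Primes denote the state after this step. Put $M^-=M-\nu(x)\phi(x)\phi(x)^{\mathsf T}$, and note that $M^-\succeq\delta I$.

Let the $j$ columns of $V$ be an orthonormal basis of $U_2$ whose restrictions to $Q$ are mutually orthogonal. Call the squared norms of these restrictions $q_i$. Lemma 1 gives $\sum_iq_i\le\kappa\lambda(Q)$. By the rank-one determinant formula,

$$\det(V^{\mathsf T}M^-V)=\det(V^{\mathsf T}MV)\,(1-\nu(x)L_2(x))\le a^je^{-\Psi-\nu(x)L_2(x)}.$$

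Delete the $r\le2\kappa\lambda(Q)$ columns with $q_i>1/2$, obtaining $V_1$. The corresponding Schur complement is at least $\delta I$, so

$$\det(V_1^{\mathsf T}M^-V_1)\le\delta^{-r}\det(V^{\mathsf T}M^-V).$$

Now delete the rows in $Q$, obtaining $V_2$. Its columns are orthogonal with squared norms $1-q_i\ge e^{-2q_i}$, so $\det(V_2^{\mathsf T}V_2)\ge e^{-2\kappa\lambda(Q)}$. No surviving example has a cell in $Q$, so $V_2^{\mathsf T}M'V_2\preceq V_1^{\mathsf T}M^-V_1$. Applying (5) to $V_2$ and $M'$ yields

$$\Psi'-\Psi\ \ge\ \nu(x)L_2(x)-r\ln(a/\delta)-2\kappa\lambda(Q)\ \ge\ \tfrac\Lambda2\nu(x)-2\kappa\ell\lambda(Q).$$

The last inequality uses (4) and $1+\ln(a/\delta)\le\ell$.

The sets $Q$ of different steps are disjoint. Summing over steps, the weight removed for leverage is at most

$$\frac2\Lambda(4n\kappa\ell+8n\kappa\ell)=4n\alpha=\varepsilon/4.\qquad\Box$$

**Lemma 3.** Let $\nu_0\le\mu$ satisfy (2) and have total weight at least $\varepsilon$, and let $Z$ be its gate. Suppose a cell vote $w$ has $|w(c)|\le W$ for all $c$, and $yw(x)\ge1$ except on examples of total $\nu_0$-weight at most $\gamma$. Then some cell vote $T$ satisfies $|T|\le1$ on $Z$ and

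$$\sum_{x\in Z}\nu_0(x)\,yT(x)\ge\gamma .$$

**Proof.** We work in the final state of trimming and restrict $w$ to live cells. An example with $yw(x)\ge1$ is called *clean*.

*Splitting the target.* For $\theta\ge1$, let $h$ be the point nearest to $w$ in the polytope

$$K_\theta=\{h\perp U_1:\ |h(c)|\le\theta\text{ for all }c\}.$$

Then $h/\theta$ is the projection of $w/\theta$ onto $K_1$. It is continuous in $\theta$ and tends to zero as $\theta\to\infty$. Fix the least $\theta\ge1$ with $\|h\|^2\le\rho\theta^2$. Either $\theta=1$ or equality holds.

Let $S=\{c:|h(c)|=\theta\}$, so that $\lambda(S)\le\rho$. The optimality conditions for projection onto a polytope give

$$w=u+h+z,$$

where $u\in U_1$, $z$ vanishes outside $S$, and $z(c)h(c)\ge0$ for all $c$. Put $T_0=u+h$ and $\sigma=\|T_0\|_\nu$. We will show that a multiple of $T_0$ works.

*A lower bound on $\sigma$.* On examples avoiding $S$ we have $T_0=w$. By Lemma 2, clean examples avoiding $S$ have $\nu$-weight at least $\varepsilon/2-\rho-\gamma\ge\varepsilon/4$. Hence $\sigma^2\ge\varepsilon/4$.

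Since $U_1$ is invariant under $M$ and $h\perp U_1$,

$$\sigma^2=\|u\|_\nu^2+\|h\|_\nu^2,\qquad \|h\|_\nu^2\ge(\alpha/4-\delta)\|h\|^2\ge\frac\alpha8\|h\|^2.$$

Use this if $\theta>1$, and use $\sigma^2\ge\varepsilon/4$ if $\theta=1$. In both cases,

$$\sigma^2\ge\alpha\rho\theta^2/8.\tag{6}$$

*An upper bound on $u$.* Outside $S$ we have $u=w-h$, and $\|w-h\|\le\|w\|$ because $0\in K_\theta$. By Lemma 1, the cells of $S$ contribute at most $\kappa\rho\|u\|^2\le\|u\|^2/2$ to $\|u\|^2$. Thus $\|u\|^2\le2\|w\|^2\le8nW^2$, and $\delta\|u\|^2\le\varepsilon/16\le\sigma^2$. For $x\in Z$, Cauchy–Schwarz and (4) give

$$u(x)^2\le L_1(x)\,u^{\mathsf T}Mu\le4\Lambda\sigma^2.$$

So $|u|\le H$ on $Z$, where $H=2\sigma\sqrt\Lambda$.

*The correlation.* Suppose $|T_0|\le R$ on $Z$, and the examples in $Z$ with $yT_0<0$ have $\nu_0$-weight at most $\eta$. Since $\nu\le\nu_0$ and $\nu$ is supported in $Z$,

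$$\sum_{x\in Z}\nu_0(x)\frac{yT_0(x)}R\ \ge\ \sum_{x\in Z}\nu_0(x)\frac{|T_0(x)|}R-2\eta\ \ge\ \frac{\sigma^2}{R^2}-2\eta.\tag{7}$$

If $H\ge\theta/2$, take $R=3nH$ and $\eta=\rho+\gamma$. Then $\sigma^2/R^2=1/(36n^2\Lambda)=8\rho$, and (7) is at least $\gamma$.

If $H<\theta/2$, take $R=2n\theta$. By (6), $\sigma^2/R^2\ge4\gamma$. Let $S'=\{c:|h(c)|>\theta/(2n)\}$, so that $S\subseteq S'$ and $\lambda(S')\le4n^2\rho$. By (2), the examples with one cell in $S$ and a different cell in $S'$ have weight at most

$$\Phi\lambda(S)\lambda(S')\le4n^2\Phi\rho^2\le\gamma/2.$$

Here we used $\rho=\alpha^3/(6912n^3\Phi\ell)$ and $\alpha\le1/(32n)$.

Take any other clean example $x\in Z$ with a cell $c\in S$. Its remaining cells contribute less than $\theta/2$ in absolute value to $h(x)$, and $|u(x)|<\theta/2$. So $T_0(x)$ has the sign of $h(c)$. The same is true of $w(x)=T_0(x)+z(c)$, and hence $yT_0(x)>0$. Clean examples avoiding $S$ also have $yT_0>0$. We may therefore take $\eta=3\gamma/2$, and (7) is again at least $\gamma$.

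In both cases $T=T_0/R$ is as required. $\Box$

The tolerance $\gamma$ in Lemma 3 does not depend on $B$. This is what allows $B$ to be chosen after $\gamma$.

**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose

$$\mathrm{cpl}(\beta)\le(\varepsilon/nk)^C .$$

Then for every vote with $k$ segments, BTP runs in time $\mathrm{poly}(n,k,1/\varepsilon,1/\beta)$ and, with probability at least $2/3$, returns a classifier with error at most $4\varepsilon$. This remains true if the labels are changed arbitrarily on a set of probability at most $\beta(\varepsilon/nk)^C$.

**Proof.** *Bounded weights.* Assign one unknown to each segment. For every combination of segments, require its label times the sum of its unknowns to be at least 1. This finite system is feasible: subtract a small constant from $g$ and rescale. It has at most $nk$ unknowns and coefficients in $\{0,\pm1\}$. By Cramer's rule it has a solution with entries at most $W$ in absolute value.

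Let $w$ take these values on cells contained in one segment, and zero on the other cells, which we call *mixed*. An example with an unchanged label and no mixed cell is clean.

*Few examples are unclean.* A mixed cell is an open interval containing a cut point $b$ of the target. If $x_f$ lies in it, none of the first $B$ instances falls in the closed interval between $b$ and $x_f$. Let $t(x)$ be the probability of that interval. By (3), $\Pr[t(x)\le s]\le2s$, and so $\mathbb E(1-t(x))^B\le2/(B+1)$.

The expected mass of examples with a mixed cell is thus at most $2nk/B\le\gamma/24$. By (1), changed labels add at most $\gamma/24$ when $C$ is large. By Markov's inequality, unclean examples have $\mu$-mass at most $\gamma$, except with probability $1/12$.

*Few examples are crowded.* Call a cell *heavy* if its probability under $D$ exceeds $\beta$, and *light* otherwise. There are at most $n/\beta$ heavy cells. If $m\ge48n/\beta^2$, Chebyshev's inequality shows that all of them have $\mu(c)\ge\beta/2$, except with probability $1/12$. A pair with a heavy cell $c$ then causes no crowding, because $\mu(c,c')\le\lambda(c')\le\Phi\lambda(c)\lambda(c')$.

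Two values in the same light cell are $\beta$-close. For each pair of features, this gives

$$\mathbb E\sum_{c,c'\text{ light}}\mu(c,c')^2\le\beta\,\mathrm{cpl}(\beta)+1/m.$$

A pair that causes crowding has $\mu(c,c')>\Phi/B^2$. The expected mass in such light pairs is therefore at most

$$n^2(B\beta)^2\,\mathrm{cpl}(\beta)+n^2B^2/m.$$

By (1), this is at most $\varepsilon/12$ when $C$ is large and $m\ge24n^2B^2/\varepsilon$. So crowded examples have mass at most $\varepsilon$, except with a further probability $1/12$.

*Boosting.* Let $J(t)=\int_t^\infty\min(1,\max(0,1-s))\,ds$. Consider the sum of $J(yF(x))/m$ over uncrowded examples. It is nonnegative and starts at no more than $1/2$.

While $\nu_0$ has weight at least $\varepsilon$, Lemma 3 shows that the linear program has value at least $\gamma$. After halving and rounding, the correlation is at least $\gamma/4$, and $|T|\le1$ still holds on the training examples in $Z$. Since $J'$ is 1-Lipschitz, the round lowers the sum by at least $\gamma^2/16-\gamma^2/32=\gamma^2/32$.

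The weight of $\nu_0$ therefore falls below $\varepsilon$ within $16/\gamma^2$ rounds. A misclassified uncrowded example has weight $1/m$, so the training error is at most $2\varepsilon$.

*Generalization.* Fix the cells. Each gate is a halfspace in the $d^2$ products of cell indicators, with dead cells excluded by large coefficients. Once $t\le16/\gamma^2$ gates are fixed, the hypothesis is a halfspace in $dt$ dimensions. The possible outputs thus induce at most $(m+1)^{O(d^2t)}$ labelings of $m$ points.

Neither $d$ nor the bound on $t$ depends on $m$. By uniform convergence [18], a polynomial $m$ puts all true errors within $\varepsilon$ of the training errors, except with probability $1/12$. Changed labels account for at most another $\varepsilon$. The four failure probabilities sum to $1/3$.

*Time.* Feature values are only compared. The remaining work consists of polynomially many rational matrix operations and linear programs. On the training set, $F$ takes multiples of $\gamma^2/(16n)$, so the weights have polynomial bit length in every round. $\Box$

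Repetition and validation raise the confidence in the usual way.

## 4 Related Work

This section compares Theorem 1 with earlier guarantees and identifies the ideas borrowed in its proof.

**Feature Partitioning and Boosting:** The analysis in [17] does not cover features that are informative only jointly. Boosting of stumps [12] covers them in time polynomial in the inverse margin. Alon et al. [1] and da Cunha, Larsen and Zou [8] study what stumps can express at a given margin. The bound in Theorem 1 involves no margin.

**Product Distributions:** Blais, O'Donnell and Wimmer [3] learn additive threshold functions under arbitrary product distributions. They allow agnostic noise, but the exponent of their running time grows with $1/\varepsilon$. Theorem 1 tolerates far less noise. In return it is fully polynomial and needs no independence.

**Halfspaces with Errors:** The reduction of Kearns and Li [16] tolerates errors at a rate of roughly $1/d$ in dimension $d$. Under (2), Lemma 3 replaces $d$ by $O(n^9\Phi\ell/\varepsilon^4)$, however many cells there are.

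**Techniques:** Outlier removal for halfspaces, with a volume potential, is due to Blum, Frieze, Kannan and Vempala [4] and was sharpened by Dunagan and Vempala [10]. Lemma 2 adapts it to a small subspace that moves as examples and cells disappear. Lemma 1 resembles the rank argument for design matrices [2] and the compactness condition used for additive models by Breiman and Friedman [6]. The splitting in Lemma 3 is the optimality condition of Huber's regression [14]. The outer loop is standard boosting with capped weights [9].

## 5 Scope of the Coupling Condition

We check the condition for several families and then consider distributions that violate it. Write $\tau=(\varepsilon/nk)^C$.

**Bounded Pair Densities:** Suppose $x\in[0,1]^n$ and every pair of features has joint density at most $K$. Let $l_f(x)$ be the length of the set of values in $[0,1]$ that are $\beta$-close to $x_f$. By (3) and Fubini's theorem, $\mathbb El_f\le2\beta$. Given $x$, a second instance is close in both $f$ and $f'$ with probability at most

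$$\min(2\beta,Kl_fl_{f'})\le\sqrt{2\beta Kl_fl_{f'}}.$$

Cauchy–Schwarz gives $\mathrm{cpl}(\beta)\le\sqrt{8K\beta}$. Taking $\beta=\tau^2/(8K)$ yields time $\mathrm{poly}(n,k,K,1/\varepsilon)$.

This covers any distribution on the cube after independent uniform perturbation of width $\xi$, applied before labeling, in time polynomial in $1/\xi$. It also contains every Boolean halfspace under every distribution on $\{0,1\}^n$. To see this, replace each bit by a uniform point in the corresponding half of $[0,1]$, which gives $K=4$. So the condition implies no margin.

**Mixtures:** Let $D$ be a mixture, with weights $\pi_i$, of $r$ distributions that each have pairwise independent features. By (3), instances from components $i$ and $j$ are close in a given feature with probability at most $2\beta/\max(\pi_i,\pi_j)$. Each ordered pair of components thus contributes at most $4\beta^2$ to the probability of being close in two features. Hence $\mathrm{cpl}(\beta)\le4r^2\beta$, and the time is polynomial in $r$.

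**Discrete Features:** Suppose a feature takes at most $v$ values. Only values of probability at most $\beta$ can be close to anything, and their total mass is at most $v\beta$. By (3), the coupling of this feature with any other is at most $2v\beta$, whatever the dependence between them.

**Arbitrary Distributions:** Let $\beta\le\tau\varepsilon/(100nk)$. Suppose some $r$ features meet every pair whose coupling exceeds $\tau$. Then error $O(\varepsilon)$ is attainable with an extra factor $(nk/\varepsilon)^{O(rk)}$ in time.

Guess these features and cut them into coarse cells using $\lceil24nk/\varepsilon\rceil$ instances. As in Theorem 1, their mixed cells have total probability at most $\varepsilon$, with probability at least $11/12$. Guess the at most $rk$ mixed cells and give their examples weight zero. Replace each guessed feature by the index of its coarse cell. By the preceding paragraph, all couplings are now at most $\tau$, and the proof of Theorem 1 applies with an additional error $O(\varepsilon)$. Validation selects among the guesses.

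**Threshold Circuits:** The remaining case is tied to an old problem in circuit complexity. For depth-two threshold circuits with unrestricted weights, we know of no superpolynomial lower bound for the inner product function. See [15] for polynomial bounds for another explicit function.

**Theorem 2.** Suppose a depth-two threshold circuit with $s\ge2$ bottom gates computes $(-1)^{u\cdot v}$ for $u,v\in\{0,1\}^N$. Let $a_j$ be the weight vector of gate $j$ on $u$, and let $D$ be the distribution of $(a_1\cdot u,\dots,a_s\cdot u)$ for uniform $u$.

(a) If $D$ has $\mathrm{cpl}(\beta)\le(8s)^{-C}$, then $s/\beta\ge2^{\Omega(N)}$.

(b) Suppose votes with two segments are learnable under every distribution with polynomially many statistical queries of inverse polynomial tolerance. Then $s\ge2^{\Omega(N)}$, with no condition on $D$.

**Proof.** Fixing $v$ turns each bottom gate into a threshold test on one feature. The $2^N$ orthonormal functions $u\mapsto(-1)^{u\cdot v}$ are therefore votes with $n=s$ and $k=2$.

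For (a), take $\varepsilon=1/4$, and let $\mu$ be uniform on $\{0,1\}^N$. Cut each feature at $B$ quantiles, so that every open cell has mass at most $1/B$. For every $v$, the mixed cells have total mass at most $\gamma$. The calculation in Theorem 1 bounds the crowded mass by $\varepsilon$.

Let $\nu_0$ be $\mu$ restricted to uncrowded points. Its gate $Z$ does not depend on $v$. Cell votes, set to zero outside the uncrowded part of $Z$, form a space of dimension at most $d$. By Lemma 3, each of the $2^N$ functions has a projection of norm at least $\gamma$ on this space. Bessel's inequality gives $2^N\gamma^2\le d$, and (1) completes the proof.

For (b), we use a theorem of Blum et al. [5]. If a class contains $Q$ pairwise orthogonal concepts, with $Q$ large, then learning it to error $1/4$ with tolerance at least $Q^{-1/3}$ takes at least $Q^{1/3}/2$ queries. Apply this with $Q=2^N$. $\Box$

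When the bottom weights are small integers, each feature takes few values. Part (a) then recovers the exponential bound of Forster et al. [11], up to the constant in the exponent. Their sign-rank method cannot handle unrestricted bottom weights [7].

## 6 Conclusion

Weighted votes of feature partitions can be learned in polynomial time without known cut points, a margin, or independent features. Small coupling between pairs of features is enough. Under that condition, heavy cancellation is confined to a subspace whose dimension does not grow as the partitions are refined.

Two questions remain. One is whether the hypothesis can be a single vote, which would keep the fast prediction of [17]. The other is whether the coupling condition can be removed. By Theorem 2, doing so with statistical queries would prove an exponential lower bound for depth-two threshold circuits.
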